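# A Paley–Wiener criterion for symbolic models of control systems under convex disturbance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite symbolic model is sound and complete if the same specifications can be enforced on the model and on the plant, up to a prescribed precision. We determine when such models exist for disturbances whose constraints persist across sampling instants. The disturbances obey a compact convex constraint on a sliding window, symmetric up to a constant factor. Controllers know the state and the past disturbance. Let $a(\omega)$ be the largest amplitude at which all sinusoids of frequency $\omega$ are admissible, and suppose that $a$ is positive at uncountably many frequencies. We prove that all incrementally stable plants have sound and complete symbolic models, on compact regions and at every precision, if and only if $\int\log a(\omega)\,(1+\omega^2)^{-1}d\omega>-\infty$. This condition also gives such models for stabilizable linear plants that can be kept bounded with a strict margin in a convex input set, and robustly complete models for forward complete nonlinear plants. For scalar disturbances we give the full classification, with no assumption on $a$. For log-convex bounds on all derivatives, the threshold is that of the Denjoy–Carleman theorem.

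## 1. Introduction

Symbolic control replaces a continuous plant by a finite game, solves the game and carries the strategy back to the plant [Tab09]. Soundness of the finite model ensures that the resulting controller works. Completeness ensures that a failure of the synthesis is due to the plant and not to the model.

Sound models are available under weak assumptions [ZPMT12, RWR17]. Completeness is usually obtained from incremental stability [Ang02] through approximate bisimulation [GP07, PGT08], or through its alternating version when disturbances are present [PT09]. Without stability, there are results on completeness relative to a slightly perturbed plant [Liu17], on near-completeness for linear plants with trimmed input sets [Adi14], and on complete pairs of abstractions for monotone plants [SMMGA26]. Our starting point is the work of Borri, Pola and Di Benedetto [BPD12]. They obtain an effective counterpart of [PT09] for bounded Lipschitz disturbances, by approximating the disturbance space from the inside with splines.

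Where these completeness results allow a disturbance, it is chosen afresh in each sampling period. In [BPD12], for instance, the sampled system imposes the Lipschitz bound within a period but permits arbitrary jumps between periods. The difference matters. Consider $\dot x=-x+u+d$ with $x(0)=0$, $|u|,|d|\le1$, $|\dot d|\le b$ and sampling time $\tau$. The input $u=-d(k\tau)$ keeps $|x|\le b\tau$. A disturbance that may jump forces $|x(\tau)|\ge1-e^{-\tau}$, however small $b$ is. Appending $d$ to the state destroys incremental stability, and for general constraints the appended state is infinite-dimensional.

We therefore ask which disturbance classes admit sound and complete symbolic models when their constraints hold along the whole time axis. We consider all classes defined by a compact convex constraint on a sliding window that is symmetric up to a constant factor. Controllers are sampled and know the state and the past of the disturbance. Let $a(\omega)$ be the largest amplitude at which the class contains all sinusoids of frequency $\omega$. Our main result is the following.

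> *Suppose that $a(\omega)>0$ for uncountably many $\omega$. Then all incrementally stable plants driven by the class have sound and complete symbolic models, on every compact region and at every precision, if and only if*
> $$\int_{\mathbb R}\frac{\log a(\omega)}{1+\omega^2}\,d\omega>-\infty. \tag{PW}$$

When the integral diverges, one stable linear plant has no such model at some fixed precision, whatever construction is used. When it converges, we also obtain models for strictly feasible unstable linear plants, with unchanged input bounds, and models that are complete in the robust sense of [Liu17] for all forward complete plants. For scalar disturbances we remove the assumption on $a$: the only further classes with symbolic models are uniform limits of finite sets of periodic signals. One consequence is that too much regularity is an obstruction. Lipschitz disturbances admit symbolic models, while their band-limited subclasses do not.

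The logarithmic integral is classical. It governs causal filters [PW34], the prediction of stationary processes [Kre45] and quasi-analyticity [Rud87]; see [Dok08] for prediction of deterministic signals. Our finite graph follows $l$-complete approximations [MR99] and the pseudo-orbit construction of [Bow75]. The use of inner approximations, splines and a scaling factor comes from [BPD12]. The new ingredients are a causal filter that turns every path of the graph into an exactly admisssible disturbance, and a lower bound valid for all finite games. As far as we know, no necessary and sufficient condition on the disturbance class was previously available.

Section 2 fixes the setting. Section 3 studies the disturbance space, and Section 4 proves the main results. Section 5 gives examples and Section 6 concludes.

## 2. Preliminary definitions

### 2.1. Notation

We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm and $\|v\|_I=\sup_{t\in I}\|v(t)\|$. The closed $r$-neighborhood of a set $X$ is $X^r$. A $\mu$-net of a set is a finite subset that comes within $\mu$ of each of its points. The Laplace transform over $[0,\infty)$ of a function or measure $g$ is $\hat g$. The Poisson kernel is $P_\sigma(y)=\sigma/(\pi(\sigma^2+y^2))$, and $P_1*P_1=P_2$.

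We use two classical facts [Gar81, Ch. II, §4]. Let $g$ be bounded and continuous on $\operatorname{Re}s\ge b$ and analytic in the interior. Then, for $\sigma>0$,
$$\log|g(b+\sigma+iy)|\le\big(P_\sigma*\log^+|g(b+i\,\cdot)|\big)(y). \tag{2.1}$$
Moreover, if $g\not\equiv0$, then
$$\int_{\mathbb R}\frac{\big|\log|g(b+iy)|\big|}{1+y^2}\,dy<\infty. \tag{2.2}$$
Testing against unit vectors extends (2.1) to vector-valued functions.

### 2.2. Disturbance classes and control systems

**Definition 2.1.** Let $L>0$. Let $\mathcal C\subseteq C^0([-L,0];\mathbb R^l)$ be nonempty, compact and convex, with $-\mathcal C\subseteq\kappa\,\mathcal C$ for some $\kappa\ge1$. The associated *disturbance class* is
$$\mathcal D=\{d\in C^0(\mathbb R;\mathbb R^l):\ d(t+\cdot)|_{[-L,0]}\in\mathcal C\ \text{ for all }t\}.$$
Its *envelope* $a(\omega)$ is the largest $r\ge0$ such that $t\mapsto\operatorname{Re}(ce^{i\omega t})$ belongs to $\mathcal D$ for all $c\in\mathbb C^l$ with $\|c\|\le r$.

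The set $\mathcal D$ is convex and shift invariant, contains $0$, and satisfies $-\mathcal D\subseteq\kappa\mathcal D$. It is compact for uniform convergence on bounded intervals. Its elements have a common bound $M$ and a common modulus of continuity $\nu$. In particular $a\le M$.

Fix a sampling time $\tau>0$, and let $\mathcal D_\tau$ be the set of restrictions of elements of $\mathcal D$ to $[0,\tau]$. The *past* of $d$ at step $k$ is $p_k(d)=d(k\tau+\cdot)|_{(-\infty,0]}$. The set of all pasts is $\mathcal P$. For $p,p'\in\mathcal P$ we write $p\to p'$ if $p'(t-\tau)=p(t)$ for all $t\le0$. The last segment of $p$ is
$$\lambda(p)=p(\cdot-\tau)|_{[0,\tau]}\in\mathcal D_\tau.$$
Since membership in $\mathcal D$ is decided on windows, the infinite chains in $\mathcal P$ are exactly the sequences $(p_k(d))_{k\in\mathbb N}$ with $d\in\mathcal D$.

A *control system* $\Sigma$ driven by $\mathcal D$ has the form
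$$\dot x=f(x,u,d),\qquad x(0)\in X_0\subseteq\mathbb R^n,\quad u(t)\in U,\quad d\in\mathcal D.$$
The sets $X_0$ and $U$ are nonempty and compact, and inputs are constant on sampling intervals. The map $f$ is continuous and locally Lipschitz in $x$, uniformly on compact sets. We assume forward completeness: all trajectories $\xi_{xud}(t)$ exist for $t\ge0$. The map $F(x,u,v)=\xi_{xuv}(\tau)$ is then continuous on $\mathbb R^n\times U\times\mathcal D_\tau$.

Some results use one of the following assumptions.

- **(A1)** *Incremental stability.* There is a $\mathcal{KL}$ function $\beta$ with $\|\xi_{xud}(t)-\xi_{x'ud}(t)\|\le\beta(\|x-x'\|,t)$ for all $x,x',u,d$ and $t\ge0$.
- **(A2)** *Linearity and strict feasibility.* We have $f=Ax+Bu+Dd$, the set $U$ is convex, and the sampled pair $(A_\tau,B_\tau)$ is stabilizable. Some strategy, in the sense of Section 2.3, takes values in a compact subset of the interior of $U$ and keeps all sampled trajectories from $X_0$ in a bounded set.

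The incremental input-to-state stability assumed in [BPD12] implies (A1). Assumption (A2) allows unstable plants.

### 2.3. Transition systems, soundness and completeness

A *transition system* consists of states, a nonempty set of initial states, inputs, transitions $q\xrightarrow{u}q'$, and an output map from states to $\mathbb R^n$. The disturbance resolves the nondeterminism. The system is *symbolic* if it has finitely many states and inputs.

A *strategy* assigns an input to each finite sequence of states. It *enforces* a specification $\Omega\subseteq(\mathbb R^n)^{\mathbb N}$ if, from every initial state, the runs consistent with it never block and have their output sequences in $\Omega$. We write $\Omega^\varepsilon$ for the set of sequences that stay within $\varepsilon$ of some element of $\Omega$ at all steps.

For $\delta\ge0$, the transition system $T^\delta_\tau(\Sigma)$ has:

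- states $(x,p)\in\mathbb R^n\times\mathcal P$, with output $x$;
- initial states $X_0^\delta\times\mathcal P$ and inputs $U$;
- a transition $(x,p)\xrightarrow{u}(x',p')$ whenever $p\to p'$ and $\|x'-F(x,u,\lambda(p'))\|\le\delta$.

The sampled plant is $T_\tau(\Sigma)=T^0_\tau(\Sigma)$. Its strategies know the state and the past disturbance, and must succeed against every $d\in\mathcal D$.

**Definition 2.2.** Let $X\subseteq\mathbb R^n$ be compact and $\varepsilon>0$. A symbolic transition system $\widehat T$ is an *$\varepsilon$-model* of $\Sigma$ on $X$ if it has the following two properties.

- *Soundness:* if $\Omega$ is enforceable in $\widehat T$, then $\Omega^\varepsilon$ is enforceable in $T_\tau(\Sigma)$.
- *Completeness:* if $\Omega\subseteq X^{\mathbb N}$ is enforceable in $T_\tau(\Sigma)$, then $\Omega^\varepsilon$ is enforceable in $\widehat T$.

It is a *robust $\varepsilon$-model* on $X$ if it is sound and every $\Omega\subseteq X^{\mathbb N}$ enforceable in $T^\varepsilon_\tau(\Sigma)$ is enforceable in $\widehat T$.

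The robust notion is adapted from [Liu17]. The usual route to an $\varepsilon$-model is an *alternating $\varepsilon$-approximate bisimulation* [PT09, Tab09]. Such a relation links every initial state of either system to an initial state of the other, and related states have $\varepsilon$-close outputs. Moreover, each enabled input on either side can be answered by an enabled input on the other, so that every successor on the answering side is related to some successor on the first. Remark 4.7 shows that this route is not available in general for disturbances with memory.

## 3. Causal approximation of the disturbance space

We need a finite object that approximates $\mathcal D$ over an infinite horizon and releases information at the same pace.

**Definition 3.1.** Let $G$ be a finite directed graph in which every vertex $q$ has a successor and a label $\lambda(q)\in\mathcal D_\tau$. It is a *causal $\theta$-approximation* of $\mathcal D$ if there are relations $\mathcal R_1,\mathcal R_2\subseteq\mathcal P\times G$ with the following properties.

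1. Every $(p,q)\in\mathcal R_1\cup\mathcal R_2$ satisfies $\|\lambda(p)-\lambda(q)\|_{[0,\tau]}\le\theta$.
2. Every past is $\mathcal R_1$-related to a vertex. If $(p,q)\in\mathcal R_1$ and $p\to p'$, there is an edge $q\to q'$ with $(p',q')\in\mathcal R_1$.
3. Every vertex is $\mathcal R_2$-related to a past. If $(p,q)\in\mathcal R_2$ and $q\to q'$, there is $p\to p'$ with $(p',q')\in\mathcal R_2$.

We first describe $\mathcal D$ by linear inequalities. Let $\mathcal M$ be the set of finite measures $m$ on $[0,L]$, with real row vectors as values, such that $\int m(dr)\,v(-r)\le1$ for all $v\in\mathcal C$. By the Hahn–Banach theorem, a continuous signal $d$ satisfies
$$d\in\mathcal D\iff(m*d)(t)\le1\quad\text{for all }m\in\mathcal M,\ t\in\mathbb R. \tag{3.1}$$
For $d\in\mathcal D$ we also have $m*d\ge-\kappa$. Applying (3.1) to sinusoids gives
$$\sup_{m\in\mathcal M}\|\hat m(i\omega)\|=1/a(\omega). \tag{3.2}$$
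Hence $w=\log^+(1/a)$ is even and measurable, and (PW) says that $\int w(\omega)(1+\omega^2)^{-1}d\omega<\infty$.

The entire function $e^{L(s-b)}\hat m(s)$ is bounded on $\operatorname{Re}s\le b$. The mirror image of (2.1) therefore gives, for every real $b$,
$$\log\|\hat m(b-1+iy)\|\le L+\big(P_1*\log^+\|\hat m(b+i\,\cdot)\|\big)(y). \tag{3.3}$$

For $h>0$, let $\psi$ be the linear spline with unit integral, support $[0,2h]$ and peak at $h$. The next lemma perturbs it into a causal kernel that controls all the constraints at once.

**Lemma 3.2.** *Assume (PW). For all $h,\eta>0$ there are a constant $C$ and a continuous function $\varphi:\mathbb R\to\mathbb R$, vanishing on $(-\infty,0]$, such that*
$$|\varphi(t)-\psi(t)|\le\eta e^{-t},\qquad\|(m*\varphi)(t)\|\le Ce^{-t}\qquad(t\ge0,\ m\in\mathcal M).$$

*Proof.* For $R>0$, let $w_R$ equal $w$ outside $[-R,R]$ and zero inside. On $\operatorname{Re}s>-2$ define the outer function
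$$E_R(s)=\exp\Big(-\frac1\pi\int_{\mathbb R}\frac{s+2}{(s+2)^2+\omega^2}\,w_R(\omega)\,d\omega\Big).$$
By (PW), $E_R$ is analytic and tends to $1$ pointwise as $R\to\infty$. Since $w_R$ is even,
$$|E_R(\sigma-2+iy)|=\exp\big(-(P_\sigma*w_R)(y)\big)\le1\qquad(\sigma>0). \tag{3.4}$$
The entire function $\hat\psi(s)=((1-e^{-hs})/(hs))^2$ is $O(|s|^{-2})$ on $\operatorname{Re}s\ge-1$. Set
$$\varphi(t)=\frac1{2\pi}\int_{\mathbb R}\hat\psi(s)E_R(s)e^{st}\,dy,\qquad s=-1+iy.$$
This function is continuous, and it is real by conjugate symmetry. Closing the contour to the right shows that it vanishes for $t\le0$.

Without the factor $E_R$, the same formula gives $\psi$. By dominated convergence we can fix $R$ with
$$\frac1{2\pi}\int_{\mathbb R}|\hat\psi(-1+iy)|\,|E_R(-1+iy)-1|\,dy\le\eta,$$
which proves the first estimate.

The function $m*\varphi$ is given by the same formula with the additional factor $\hat m(s)$. By (3.2), (3.3) with $b=0$, and (3.4),
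$$\log\|(\hat mE_R)(-1+iy)\|\le L+\big(P_1*(w-w_R)\big)(y)\le L+\frac1\pi\int_{-R}^Rw.$$
The second estimate follows with
$$C=\frac1{2\pi}\exp\Big(L+\frac1\pi\int_{-R}^Rw\Big)\int_{\mathbb R}|\hat\psi(-1+iy)|\,dy.\qquad\square$$

**Theorem 3.3.** *If (PW) holds, then $\mathcal D$ has a causal $\theta$-approximation for every $\theta>0$.*

*Proof.* Choose $h,\eta>0$ with
$$2h\le\tau,\qquad\nu(2h)+(\kappa+2)M\eta\le\theta/2. \tag{3.5}$$
Take $\varphi$ and $C$ from Lemma 3.2. Then choose an integer $N\ge2$, and after it $\mu>0$, such that
$$2C\big(N\mu+Me^{-(N-1)\tau}\big)\le\eta,\qquad\mu\le\theta/4. \tag{3.6}$$

*The graph.* The vertices of $G$ form a $\mu$-net of the compact set $\{d|_{[-N\tau,0]}:d\in\mathcal D\}$. The label of $q$ is $q(\cdot-\tau)|_{[0,\tau]}$. There is an edge $q\to q'$ when
$$\|q(t)-q'(t-\tau)\|\le2\mu\quad\text{for all }t\in[-(N-1)\tau,0].$$
Let $(p,q)\in\mathcal R_1$ when $\|p-q\|_{[-N\tau,0]}\le\mu$. If $p\to p'$ and both $(p,q)$ and $(p',q')$ lie in $\mathcal R_1$, then $q\to q'$. So $\mathcal R_1$ has the required properties.

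Every vertex is the restriction of a past, and every past has a successor and a predecessor. Hence every vertex lies on a two-sided infinite path.

*From paths to disturbances.* Given such a path $(q_k)_{k\in\mathbb Z}$, choose $d_k\in\mathcal D$ equal to $q_k(\cdot-k\tau)$ on $[(k-N)\tau,k\tau]$. Define $z=d_k$ on $((k-1)\tau,k\tau]$. Summing the edge conditions gives
$$\|z(t)-d_k(t)\|\le2N\mu\quad\text{for }t\in((k-N)\tau,k\tau].$$
On the last two sampling intervals of this range the bound improves to $2\mu$.

Let $t\in((k-1)\tau,k\tau]$ and $m\in\mathcal M$. Using $-\kappa\le m*d_k\le1$, Lemma 3.2 and (3.6), we obtain
$$\begin{aligned}(m*\varphi*z)(t)&=\big(\varphi*(m*d_k)\big)(t)+\int_0^\infty(m*\varphi)(r)\,(z-d_k)(t-r)\,dr\\&\le1+\kappa\eta+2C\big(N\mu+Me^{-(N-1)\tau}\big)\\&\le1+(\kappa+1)\eta.\end{aligned}$$
By (3.1), the continuous signal
$$d=\rho\,\varphi*z,\qquad\rho=\frac1{1+(\kappa+1)\eta},$$
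belongs to $\mathcal D$. It is also uniformly close to $z$:
$$\begin{aligned}\|d-z\|_{\mathbb R}&\le\|(\varphi-\psi)*z\|_{\mathbb R}+(1-\rho)\|\psi*z\|_{\mathbb R}+\|\psi*z-z\|_{\mathbb R}\\&\le M\eta+(\kappa+1)M\eta+\nu(2h)+2\mu\le\theta.\end{aligned}$$

Let $\mathcal R_2$ consist of the pairs $(p_0(d),q_0)$ obtained from all two-sided paths. Every vertex occurs, and related labels are $\theta$-close. Since $\varphi$ is causal, $p_0(d)$ depends only on the $q_k$ with $k\le0$. Given an edge $q_0\to q'$, replace the future of the path by one that begins with $q'$. The resulting signal $d'$ satisfies $p_0(d')=p_0(d)$. Shifting the new path by one step gives $(p_1(d'),q')\in\mathcal R_2$. $\square$

**Remark 3.4.** The construction uses an inner net on one bounded window, as in [BPD12], together with bounds on the integral in (PW) and on its tail. The signal $z$ is in general discontinuous. The filter $\rho\varphi$ restores all the constraints exactly, without looking ahead.

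We now turn to classes that violate (PW). The obstruction is that the past carries arbitrarily many bits of information about the remote future.

**Definition 3.5.** The class $\mathcal D$ has *unbounded preview* if there is $\gamma>0$ with the following property. For all integers $J,N\ge1$ there are $d_1,\dots,d_J\in\mathcal D$ and an integer $N'>N$ such that, whenever $d,d'\in\mathcal D$ agree on $(-\infty,0]$,
$$\|d-d_j\|_{[N\tau,N'\tau]}\le\gamma\ \text{ and }\ \|d'-d_{j'}\|_{[N\tau,N'\tau]}\le\gamma\quad\Longrightarrow\quad j=j'.$$

Let $\mathcal V$ be the set of differences $d-d'$ of elements of $\mathcal D$ that agree on $(-\infty,0]$.

**Lemma 3.6.** *Suppose that (PW) fails and $\operatorname{Re}s_0>0$. Then the vectors $\hat v(s_0)$, $v\in\mathcal V$, do not span $\mathbb C^l$. In particular, if $l=1$, every $d\in\mathcal D$ is determined by its past.*

*Proof.* Otherwise there are $v_1,\dots,v_l\in\mathcal V$ such that the determinant $\Delta$ of the matrix $V=[\hat v_1,\dots,\hat v_l]$ is not identically zero. On $\operatorname{Re}s\ge1$ the entries of $V$ are bounded by $2M$.

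For $m\in\mathcal M$, the function $m*v_j$ vanishes on $(-\infty,0]$ and is bounded by $1+\kappa$. So the entries of $\hat mV$ are bounded by $1+\kappa$ on $\operatorname{Re}s\ge1$. The identity $\Delta\hat m=(\hat mV)\operatorname{adj}V$ gives
$$\|\hat m(1+iy)\|\le C_1/|\Delta(1+iy)|,$$
with $C_1$ independent of $m$.

Put $g(y)=\log^+(C_1/|\Delta(1+iy)|)$. By (2.2), $\int P_2g<\infty$. By (3.2) and (3.3) with $b=1$, we have $w\le L+P_1*g$. Hence $\int P_1w\le L+\int P_2g<\infty$, which is (PW), a contradiction. The last assertion follows from uniqueness of the Laplace transform. $\square$

**Theorem 3.7.** *Suppose that (PW) fails. Then $\mathcal D$ has unbounded preview in each of the following cases:*

*(a) $a(\omega)>0$ for uncountably many $\omega$;*

*(b) $l=1$ and $\mathcal D$ is not totally bounded for $\|\cdot\|_{\mathbb R}$.*

*Proof.* (a) There are $r>0$ and distinct positive frequencies $\omega_1,\omega_2,\dots$ with $a(\omega_j)\ge r$. For each $j$, Lemma 3.6 provides numbers $\sigma_{jk}\downarrow0$ and unit vectors $c_{jk}\in\mathbb C^l$ such that
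$$c_{jk}^*\,\hat v(\sigma_{jk}+i\omega_j)=0\quad\text{for all }v\in\mathcal V. \tag{3.7}$$
After passing to a subsequence, $c_{jk}\to c_j$ as $k\to\infty$. Set
$$d_j(t)=r\operatorname{Re}(c_je^{i\omega_jt}),\qquad\gamma=r/5.$$

Suppose that for some $J$ and $N$ no $N'$ works. By compactness of $\mathcal D$, there are $j\ne j'$ and $d,d'\in\mathcal D$ that agree on $(-\infty,0]$ and satisfy both inequalities of Definition 3.5 on $[N\tau,\infty)$. Write
$$v=d-d'=d_j-d_{j'}+e.$$
Then $v\in\mathcal V$, and $e$ is bounded with $\|e\|_{[N\tau,\infty)}\le2\gamma$. As $\sigma\downarrow0$,
$$\sigma\,(\hat d_j-\hat d_{j'})(\sigma+i\omega_j)\to\frac r2\,c_j,\qquad\limsup\|\sigma\,\hat e(\sigma+i\omega_j)\|\le2\gamma.$$
Together with (3.7), this gives $r/2\le2\gamma=2r/5$, which is false.

(b) For some $\gamma>0$ there are infinitely many elements of $\mathcal D$ at mutual distance greater than $2\gamma$. Any $J$ of them are already that far apart on a bounded interval. After a common shift, this interval lies in $[N\tau,N'\tau]$ for some $N'$. By Lemma 3.6 we have $d=d'$ in Definition 3.5, and the triangle inequality gives $j=j'$. $\square$

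## 4. Sound and complete symbolic models

Consider a control system $\Sigma$, a compact set $X$ and a precision $\varepsilon>0$. By uniform continuity there is $\theta\in(0,\min\{1,\varepsilon/3\}]$ such that
$$\|F(x,u,v)-F(x',u',v')\|\le\varepsilon/3 \tag{4.1}$$
on $X^1\times U\times\mathcal D_\tau$ whenever corresponding arguments differ by at most $\theta$.

Let $Y$ be a $\theta$-net of the compact set $X_0\cup F(X^1\times U\times\mathcal D_\tau)$, and let $\widehat U$ be a $\theta$-net of $U$. Given a causal $\theta$-approximation $G$, define the symbolic transition system $T_G(\Sigma)$ as follows:

- the states are the pairs $(y,q)\in Y\times G$, with output $y$;
- the initial states are those with $y\in X_0^\theta$, and the inputs are $\widehat U$;
- $(y,q)\xrightarrow{u}(y',q')$ if $y\in X$, $q\to q'$ and $\|y'-F(y,u,\lambda(q'))\|\le2\varepsilon/3$.

Every state with $y\in X$ has a successor under every input. The two main results can now be stated.

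**Theorem 4.1.** *Let $\mathcal D$ be a disturbance class and $\tau>0$. Consider the following statements, where control systems are driven by $\mathcal D$ and models are required for every compact $X$ and every $\varepsilon>0$.*

*(i) The envelope of $\mathcal D$ satisfies (PW).*

*(ii) $\mathcal D$ has a causal $\theta$-approximation for every $\theta>0$.*

*(iii) Every control system has robust $\varepsilon$-models.*

*(iv) Every control system satisfying (A1) or (A2) has $\varepsilon$-models.*

*(v) Every linear control system with Hurwitz matrix $A$ has $\varepsilon$-models.*

*Each statement implies the next. If $a(\omega)>0$ for uncountably many $\omega$, all five are equivalent.*

**Theorem 4.2.** *For every scalar disturbance class, statements (ii)–(v) are equivalent. They hold if and only if (PW) or the following condition holds.*

**(P)** *For every $\theta>0$, the class $\mathcal D$ has a $\theta$-net for $\|\cdot\|_{\mathbb R}$ in which every signal has a period that is an integer multiple of $\tau$.*

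Three auxiliary results precede the proofs.

**Proposition 4.3.** *$T_G(\Sigma)$ is a robust $\varepsilon$-model of $\Sigma$ on $X$.*

*Proof.* Let a strategy enforce $\Omega$ in $T_G(\Sigma)$. Along a run $(x_k,p_k)$ of $T_\tau(\Sigma)$, the controller maintains a run $(y_k,q_k)$ consistent with this strategy such that
$$\|x_k-y_k\|\le\theta,\qquad(p_k,q_k)\in\mathcal R_1.$$
This is possible at $k=0$. At step $k$ we have $y_k\in X$, because the strategy does not block. The controller applies the prescribed input $u$ and observes $(x_{k+1},p_{k+1})$. It picks $q_{k+1}$ by Definition 3.1 and $y_{k+1}\in Y$ within $\theta$ of $x_{k+1}$. By (4.1),
$$\|y_{k+1}-F(y_k,u,\lambda(q_{k+1}))\|\le\theta+\varepsilon/3\le2\varepsilon/3,$$
so the maintained run extends. Hence $\Omega^\varepsilon$ is enforced in $T_\tau(\Sigma)$.

Conversely, let a strategy enforce $\Omega\subseteq X^{\mathbb N}$ in $T^\varepsilon_\tau(\Sigma)$. Along a run $(y_k,q_k)$ of $T_G(\Sigma)$, the controller maintains a consistent run $(y_k,p_k)$ of $T^\varepsilon_\tau(\Sigma)$ with $(p_k,q_k)\in\mathcal R_2$. This is possible at $k=0$ because $\theta\le\varepsilon$. At step $k$, consistency gives $y_k\in X$. If the strategy prescribes $u$, the controller applies an input of $\widehat U$ within $\theta$ of $u$. It observes $(y_{k+1},q_{k+1})$ and picks $p_{k+1}$ by Definition 3.1. By (4.1),
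$$\|y_{k+1}-F(y_k,u,\lambda(p_{k+1}))\|\le\varepsilon,$$
so the maintained run extends. The two runs have the same outputs, and $\Omega$ is enforced in $T_G(\Sigma)$. $\square$

The next lemma removes the perturbation. In the linear case it absorbs errors by stabilizing feedback, as in [Tab08], and uses convexity to make room for that feedback.

**Lemma 4.4.** *Assume (A1) or (A2). For every compact $X$ and $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ such that, whenever $\Omega\subseteq X^{\mathbb N}$ is enforceable in $T_\tau(\Sigma)$, the specification $\Omega^\varepsilon$ is enforceable in $T^\delta_\tau(\Sigma)$.*

*Proof.* Let $\tilde x_k$ denote the outputs of $T^\delta_\tau(\Sigma)$. The controller picks $x_0\in X_0$ within $\delta$ of $\tilde x_0$. Using the observed disturbance, it simulates from $x_0$ the strategy that enforces $\Omega$. This produces states $x_k\in X$ and inputs $u_k$.

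Under (A1), the controller applies $u_k$. Choose $r\in(0,\varepsilon]$ with $\beta(r,0)\le\varepsilon/2$, and $N\ge1$ with $\beta(r,N\tau)\le r/2$. By uniform continuity of $F$ on compact sets, there is $\delta\in(0,r]$ with the following property. For $N$ steps, any $\delta$-perturbed run starting in $X^r$ stays within $r/2$ of the unperturbed run with the same starting point, inputs and disturbance. Thus $\|\tilde x_k-x_k\|\le r$ implies
$$\|\tilde x_{k+j}-x_{k+j}\|\le\beta(r,j\tau)+r/2\qquad(0\le j\le N).$$
The right-hand side is at most $\varepsilon$, and at most $r$ when $j=N$. Induction over blocks of length $N$ finishes this case.

Under (A2), the controller also simulates the strictly feasible strategy from $x_0$. Its states $x'_k$ lie in a fixed bounded set $X'$. For some fixed $r>0$, the balls of radius $r$ around its inputs $u'_k$ lie in $U$. Choose $K$ with $A_\tau+B_\tau K$ Schur stable, and $\alpha\in(0,1)$ with $\alpha\operatorname{diam}(X\cup X')\le\varepsilon/2$. Apply
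$$\tilde u_k=(1-\alpha)u_k+\alpha u'_k+Ke_k,\qquad e_k=\tilde x_k-(1-\alpha)x_k-\alpha x'_k.$$
The disturbance cancels in $e_k$, so
$$\|e_0\|\le\delta,\qquad\|e_{k+1}-(A_\tau+B_\tau K)e_k\|\le\delta.$$
Hence $\|e_k\|\le c\delta$, where $c\ge1$ depends only on $A_\tau+B_\tau K$. Choose $\delta$ with $c\delta\le\varepsilon/2$ and $\|K\|c\delta\le\alpha r$. Then $\tilde u_k\in U$ by convexity, and $\|\tilde x_k-x_k\|\le\varepsilon$. $\square$

For the converse we use the stable linear systems
$$\dot y_j=-jy_j+d\quad(j=1,\dots,n_0),\qquad\dot\zeta=-\zeta+u,\qquad|u|\le1, \tag{4.2}$$
with $X_0=\{0\}$ and $X$ a closed ball containing all trajectories. The samples $y^d(k)$ of $y=(y_1,\dots,y_{n_0})$ do not depend on the control.

The coordinate $\zeta$ lets the controller write into the output. The input $u_k=\pm1$ gives $\zeta(k+1)-e^{-\tau}\zeta(k)=\pm(1-e^{-\tau})$. We call the sign of this quantity the $k$-th *letter* of an output sequence. If $2\varepsilon<1-e^{-\tau}$, letters written in this way survive an $\varepsilon$-perturbation of the output.

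**Proposition 4.5.** *If $\mathcal D$ has unbounded preview, there are $n_0$ and $\varepsilon>0$ such that system (4.2) has no $\varepsilon$-model on $X$.*

*Proof.* Let $\gamma$ be as in Definition 3.5. By the Weierstrass theorem, the maps
$$I_j(v)=\int_0^\tau e^{-j(\tau-t)}v(t)\,dt,\qquad j\ge1,$$
separate continuous functions on $[0,\tau]$. By compactness there are $n_0$ and $\varepsilon\in(0,(1-e^{-\tau})/2)$ such that
$$\max_{j\le n_0}\|I_j(v-v')\|>4\varepsilon\quad\text{whenever }v,v'\in\mathcal D_\tau\text{ and }\|v-v'\|_{[0,\tau]}\ge\gamma.$$
Since $y_j^d(k+1)-e^{-j\tau}y_j^d(k)=I_j(d(k\tau+\cdot))$, it follows for $d,d'\in\mathcal D$ and $N<N'$ that
$$\max_{N\le k\le N'}\|y^d(k)-y^{d'}(k)\|\le2\varepsilon\quad\Longrightarrow\quad\|d-d'\|_{[N\tau,N'\tau]}\le\gamma. \tag{4.3}$$

Suppose that $\widehat T$ is an $\varepsilon$-model. Choose $N$ such that $2^N$ exceeds its number of states. Apply Definition 3.5 with $J=2^N$, and index the signals $d_b$ by words $b\in\{\pm1\}^N$. The *word* of an output sequence consists of its first $N$ letters. Call the sequence *$r$-close to $b$* if its $y$-part is within $r$ of $y^{d_b}(k)$ for all $N\le k\le N'$.

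By (4.3) and Definition 3.5, for each initial past there is at most one $b$ such that some continuation of that past gives an output $2\varepsilon$-close to $b$. The controller of the plant writes this word, or an arbitrary word if there is none. No resulting output is $2\varepsilon$-close to a word other than its own. By completeness, $\widehat T$ has a nonblocking strategy $\chi$ under which no output is $\varepsilon$-close to a word other than its own.

For each state $q$ reachable at step $N$ under $\chi$, fix one consistent history $h_q$ leading to it. Let $b(q)$ be the word of $h_q$. Some word $b_*$ differs from every $b(q)$.

Define a new strategy: follow $\chi$ for $N$ steps and, on reaching $q$, continue as $\chi$ would after $h_q$. From step $N$ on, each of its runs coincides with a run of $\chi$ whose word is some $b(q)$. The new strategy therefore enforces that the output is not $\varepsilon$-close to $b_*$.

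By soundness, the controller of the plant can ensure that $y(k)\ne y^{d_{b_*}}(k)$ for some $k\in[N,N']$. This is impossible against the disturbance $d_{b_*}$. $\square$

*Proof of Theorem 4.1.* Theorem 3.3 gives (i)⇒(ii), and Proposition 4.3 gives (ii)⇒(iii).

For (iii)⇒(iv), take $\delta$ from Lemma 4.4 and a robust $\delta$-model on $X^\varepsilon$. It is sound at precision $\varepsilon$ because $\delta\le\varepsilon$. If $\Omega\subseteq X^{\mathbb N}$ is enforceable in $T_\tau(\Sigma)$, then $\Omega^\varepsilon\subseteq(X^\varepsilon)^{\mathbb N}$ is enforceable in $T^\delta_\tau(\Sigma)$, and hence in the model.

Hurwitz linear systems satisfy (A1), so (iv)⇒(v). Under the assumption on $a$, Theorem 3.7(a) and Proposition 4.5 give (v)⇒(i). $\square$

*Proof of Theorem 4.2.* By Theorem 4.1 we may assume that (PW) fails, and it suffices to prove (P)⇒(ii) and (v)⇒(P). By Lemma 3.6, each past determines its signal.

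*(P)⇒(ii).* Close a periodic $\theta$-net under shifts by $\tau$. The result is a finite set $G$. Give it the edges $q\to q(\cdot+\tau)$ and the labels $q(\cdot-\tau)|_{[0,\tau]}$. Definition 3.1 holds with
$$\mathcal R_1=\mathcal R_2=\{(p_0(d),q):\ d\in\mathcal D,\ \|d-q\|_{\mathbb R}\le\theta\}.$$

*(v)⇒(P).* By Theorem 3.7(b) and Proposition 4.5, $\mathcal D$ is totally bounded for $\|\cdot\|_{\mathbb R}$. We use two facts from [Bes32, Ch. I]. A continuous function whose shifts form a totally bounded set is almost periodic. It is then the uniform limit of its Bochner–Fejér polynomials, which involve only its Fourier exponents and are means of its shifts against nonnegative kernels of mean one.

For $d\in\mathcal D$ such means belong to $\mathcal D$. Thus (P) follows once we show that every Fourier exponent $\omega$ of every $d\in\mathcal D$ satisfies $\omega\tau\in2\pi\mathbb Q$.

Suppose that $\alpha=\omega\tau\notin2\pi\mathbb Q$ for some such exponent. The means of the shifts of $d$ against $1+\cos\omega t$ and $1-\cos\omega t$ differ by a nonzero sinusoid of frequency $\omega$. Since $\mathcal D-\mathcal D\subseteq(1+\kappa)\mathcal D$, the class contains a nonzero sinusoid $d_*$ of this frequency.

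Consider (4.2) with $n_0=1$. For a bounded output sequence define
$$\Pi=\lim_n\frac1n\sum_{k<n}y(k)e^{-i\alpha k},$$
where the limit is taken along a fixed free ultrafilter. An $\varepsilon$-perturbation of the sequence changes $\Pi$ by at most $\varepsilon$. Deleting its first term multiplies $\Pi$ by $e^{i\alpha}$. The disturbance $d_*$ gives a value $\Pi=c\ne0$.

Let $\widehat T$ be an $\varepsilon$-model with $\varepsilon\le|c|/100$ and $2\varepsilon<1-e^{-\tau}$. For each of its states $q$, define two subsets of the circle $|z|=|c|$:
$$\begin{aligned}Z^+(q)&=\{z:\ |\Pi-z|\le3\varepsilon\text{ is enforceable from }q\},\\Z^-(q)&=\{z:\ |\Pi-z|>\varepsilon\text{ is not enforceable from }q\}.\end{aligned}$$
Every point of $Z^+(q)$ is within $4\varepsilon$ of every point of $Z^-(q)$. Call $q$ *tight* if both sets are nonempty. Their union then has diameter at most $8\varepsilon$, so it lies in a short arc.

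*A tight state exists.* The controller of the plant knows $\Pi$ at time zero. It writes the first letter $+$ if $|\Pi-c|\le2\varepsilon$, and $-$ otherwise. By completeness, $\widehat T$ has a strategy under which the letter $+$ implies $|\Pi-c|\le3\varepsilon$ and the letter $-$ implies $|\Pi-c|>\varepsilon$.

Every state $q$ reached at step one with the letter $+$ has $e^{i\alpha}c\in Z^+(q)$. Suppose that none of them has $e^{i\alpha}c\in Z^-(q)$. Changing the strategy after the letter $+$ would then enforce $|\Pi-c|>\varepsilon$. By soundness the plant could enforce $\Pi\ne c$, which fails against $d_*$.

*Propagation.* Let $z^\pm\in Z^\pm(q)$, and apply the first input of a strategy witnessing $z^+\in Z^+(q)$. Every successor $q'$ has $e^{i\alpha}z^+\in Z^+(q')$. At least one successor also has $e^{i\alpha}z^-\in Z^-(q')$, since otherwise $|\Pi-z^-|>\varepsilon$ would be enforceable from $q$. As there are finitely many states, such a $q'$ also exists when all the sets $Z^\pm$ are replaced by their closures.

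For tight $q$, order the short arc counterclockwise. Let $z^+(q)$ be the last point of $\overline{Z^+(q)}$, let $z^-(q)$ be the first point of $\overline{Z^-(q)}$, and put
$$g(q)=\arg\big(z^+(q)/z^-(q)\big)\in(-\pi,\pi).$$
Propagation gives a tight $q'$ with
$$z^\pm(q')=e^{i(\alpha\pm\delta_\pm)}z^\pm(q)$$
for small angles $\delta_\pm\ge0$. Hence $g(q')=g(q)+\delta_++\delta_-$. If $g(q)$ is maximal, then $\delta_\pm=0$ and $g(q')$ is maximal as well.

The finite nonempty set $\{z^+(q):g(q)\text{ is maximal}\}$ is therefore mapped into itself by the rotation through $\alpha$. This contradicts $\alpha\notin2\pi\mathbb Q$. $\square$

**Remark 4.6.** The obstruction in Proposition 4.5 does not depend on infinitely precise measurements. The sets of pasts that call for different words are compact and disjoint. Finitely many quantized samples of the past therefore distinguish them.

**Remark 4.7.** In Theorem 4.1, $\varepsilon$-models cannot be replaced by symbolic systems that are alternating approximately bisimilar to $T_\tau(\Sigma)$. Consider the class of Lipschitz signals with $|d|\le1$ and $|\dot d-d|\le1$. Its envelope $(1+\omega^2)^{-1/2}$ satisfies (PW). Take $\dot x=-x+d$ with $X_0=\{1\}$ and a single input, and let $s_N$ be the initial state with constant past $1-e^{-N}$.

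Every run from $s_N$ satisfies $1-d(t)\le e^{t-N}$, and hence $1-x(t)\le e^{t-N}$. Yet some run from $s_N$ eventually stays in $x<0$: follow $\dot d=d-1$ down to $d=-1/2$ and hold that value. So there are $N_1<N_2<\cdots$ such that, for $j<j'$, some run from $s_{N_j}$ has $x<0$ at a step where all runs from $s_{N_{j'}}$ have $x>1/2$.

If two states are related to the same symbolic state by an alternating $\varepsilon$-approximate bisimulation, each run from one stays within $2\varepsilon$ of a run from the other. Hence no finite system is bisimilar to this plant for $\varepsilon\le1/4$.

## 5. Examples

**Constraints of finite order.** Suppose that, for some $k$ and $r>0$, a disturbance class contains all signals whose derivatives of orders $0,\dots,k$ are bounded by $r$. Then $a(\omega)\ge r(1+|\omega|)^{-k}$, so (PW) holds. This covers the class of [BPD12] with its Lipschitz bound imposed on the whole time axis. It also covers amplitude bounds combined with Hölder bounds or with bounds on finitely many derivatives. Positive bounds on the energy or the absolute mean over a sliding window may be added. For all these classes, statements (ii)–(v) hold at every sampling time.

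**Bounds on all derivatives.** Let $(M_k)_{k\in\mathbb N}$ be a positive log-convex sequence, and set
$$\mathcal D=\{d\in C^\infty(\mathbb R;\mathbb R^l):\ \|d^{(k)}\|_{\mathbb R}\le M_k\text{ for all }k\}.$$

**Corollary 5.1.** *For this class and any $\tau>0$, each of statements (ii)–(v) holds if and only if*
$$\sum_{k\ge1}\frac{M_{k-1}}{M_k}<\infty.$$

*Proof.* By the Arzelà–Ascoli theorem, $\mathcal D$ is a disturbance class. Its envelope is $a(\omega)=\inf_kM_k|\omega|^{-k}$. By log-convexity, $a(\omega)=M_0$ for $|\omega|\le M_1/M_0$, so the five statements of Theorem 4.1 are equivalent. The equivalence of (PW) for this envelope with the convergence of the series is part of the Denjoy–Carleman theorem [Rud87, Theorem 19.11]. $\square$

For $s\ge0$, both $M_k=(k!)^s$ and $M_k=\prod_{j=1}^kj\log^s(j+1)$ thus have their threshold at $s=1$: the statements hold exactly when $s>1$. They fail for the band-limited classes $M_k=\omega_0^k$, although they hold if only the bounds of orders $0,\dots,k$ are kept, for any $k\ge1$.

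**Harmonic disturbances.** The class $\{\operatorname{Re}(ce^{i\omega_0t}):|c|\le1\}$ violates (PW). By Theorem 4.2, statements (ii)–(v) hold exactly when $\omega_0\tau\in2\pi\mathbb Q$. So the assumption on $a$ cannot be dropped from Theorem 4.1.

**An inverted pendulum.** Consider the linearized model $\dot x_1=x_2$, $\dot x_2=x_1+u+d$ with $|u|\le1$. Its sampled pair is controllable for every $\tau$. If $X_0$ is close enough to the origin and $M$ is small enough, a stabilizing linear feedback keeps the state bounded with $|u|\le1/2$, so (A2) holds. For every class satisfying (PW) with such a bound $M$, this unstable plant has $\varepsilon$-models on compact regions at every precision. Neither the torque bound nor the disturbance class is altered.

## 6. Conclusion

For convex sliding-window disturbance classes that are symmetric up to a factor and whose envelope is positive on an uncountable set, one integral decides whether all incrementally stable plants have sound and complete symbolic models. For scalar classes the classification holds with no assumption on the envelope. We have not optimized the size of the models. Vector classes whose envelope vanishes outside a countable set, and controllers with no access to the past disturbance, are not classified here.
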